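# Tight Task Complexity and Pseudo-Dimension of Gradient-Based Meta-Learning with ReLU Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-learning (GBML) learns an initialization from which $\tau$ gradient steps should solve a new task. We study the statistical price of these steps. Our first question is: *does a norm bound on the initialization control the number of training tasks, whatever the width?* For two-layer ReLU nets of width $U$ in dimension $d$, the answer is yes for one inner step and no for two. At a fixed small accuracy, one step needs $\Theta(d)$ tasks, while $\tau\ge2$ steps need $\Theta(dU\tau\log U)$ tasks once $U\ge2^\tau$. This holds with unit norm, a constant number of i.i.d. shots, and a fixed total adaptation time. Our second question is: *how much capacity does adaptation add to a deep net?* For sufficiently wide nets with $W$ weights and $L$ hidden layers, we show that the adapted predictor has pseudo-dimension $\Theta(WL\tau\log U)$.

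## 1 Introduction

Meta-learning uses a collection of past tasks to prepare a learner for new ones (Baxter, 2000). In model-agnostic meta-learning (MAML; Finn et al., 2017), the learned object is the initialization of a neural net, and each new task is handled by a few gradient steps. Every past task is one sample for the meta-learner. The basic statistical quantity is therefore the *task complexity*: the number of tasks needed to compete with the best initialization.

**Motivations.** In supervised learning, a norm bound makes the sample complexity of a neural net independent of its width (Bartlett, 1998; Golowich et al., 2018). For GBML, Wang et al. (2020) give a width-independent bound in the kernel regime, where the net stays near a random initialization. That analysis does not cover initializations with learned features. *Does a norm bound still control the task complexity outside the kernel regime?*

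The number of inner steps raises a second issue. More steps add no parameters. If the total adaptation time is fixed, they only discretize the same flow more finely. Standard counting bounds nevertheless grow with $\tau$, and we know of no earlier lower bound showing that they must. *Is this growth real, and what is its rate?*

**Technical Challenges.** Lower bounds for deep and recurrent nets use the architecture to extract many bits from each weight. Our main setting has one hidden layer and small weights, and its only recurrence is gradient descent over a bounded time. Gradient descent itself must extract the bits and turn them into predictions of constant size. Moreover, the support set is random, so we cannot choose the examples that drive this computation.

**Main Contributions.**

- **Task Complexity with Two-Layer Nets.** We determine the task complexity up to constants for $\tau=1$ at every width, and for $\tau\ge2$ at widths $U\ge2^\tau$. The lower bounds apply to every meta-learner, even one that sees each training task in full. If the output weights are frozen during adaptation, our bounds match for all $2\le\tau\le\sqrt U$.
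- **Pseudo-Dimension with Deep Nets.** Without norm constraints, we give bounds that match simultaneously in the number of weights, the depth and the number of steps, for sufficiently wide nets.

**Related Works.** Appendix B compares our results with earlier ones and credits the techniques we use.

## 2 Preliminaries

We first define the statistical problem and then the adaptation procedure. Logarithms are in base 2.

### 2.1 Few-Shot Learning

A *task* is a distribution over examples $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $|y|\le1$. An *environment* is a distribution over tasks. An *episode* is generated by drawing a task and then $m+1$ i.i.d. examples from it. These form a support set $S=((x_i,y_i))_{i=1}^m$ and a query $(x,y)$. The risk of a predictor $g$ is
$$\mathcal R(g)=\mathbb E\,(g(x,S)-y)^2,$$
where predictions are clipped to $[-1,1]$. A *meta-learner* maps $N$ independent episodes to a predictor $\hat g$.

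### 2.2 Gradient-Based Meta-Learning

Let $f_\theta$ be a fully connected, bias-free ReLU net with $L$ hidden layers of width $U$ and $W$ weights in total. The inner loop of MAML is
$$\theta_0=\theta,\qquad \theta_{t+1}=\theta_t-\lambda\nabla_{\theta_t}\frac1{2m}\sum_{i=1}^m\big(f_{\theta_t}(x_i)-y_i\big)^2 .$$
As in Wang et al. (2020), we treat the *meta-output* $F_\theta(x,S)=f_{\theta_\tau}(x)$ as an ordinary predictor with input $(x,S)$. We call $h=\lambda\tau$ the *horizon*.

The **task complexity** $N^*(\varepsilon)$ is the least $N$ for which some meta-learner satisfies, in every environment,
$$\mathbb E\,\mathcal R(\hat g)\le\inf_{\|\theta\|_2\le1}\mathcal R(F_\theta)+\varepsilon .$$

Inputs $(x_n,S_n)_{n\le N}$ are *shattered* if there are thresholds $t_n$ such that $(\mathbf 1[F_\theta(x_n,S_n)>t_n])_n$ takes all $2^N$ values. They are *$\gamma$-shattered* if this can be done with every output at distance at least $\gamma$ from its threshold. The largest such $N$ are the pseudo-dimension $\operatorname{Pdim}$ and the fat-shattering dimension $\operatorname{fat}_\gamma$.

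**Remarks.** The output $\hat g$ need not be a neural net, which strengthens our lower bounds. Our upper bounds are attained by approximately minimizing the empirical risk of $F_\theta$.

## 3 Task Complexity of Gradient-Based Meta-Learning with Two-Layer Nets

This section shows that norm control fails at the second inner step, and measures the cost of each further step.

**Notation and Setup.** Let $L=1$ and $d\ge11$. Fix $m\ge6$ and $h\in(0,1]$, and set $\lambda=h/\tau$. Constants may depend on $m$, $h$ and $\varepsilon$, but never on $d$, $U$ or $\tau$.

### 3.1 From Designed Support Sets to Random Tasks

A *template* $T$ consists of $m-1$ labelled examples and one unlabelled input $x^*$. Giving $x^*$ the label $y$ produces a support set $S(T,y)$. Define
$$\bar F_\theta(T)=\tfrac12\sum_{y=\pm1}F_\theta\big(x^*,S(T,y)\big).$$

We say that **$D$ templates can be switched** if the following holds for all $\alpha\in(0,1/30]$ and $\eta_0>0$. There are templates $T_1,\dots,T_D$ with labels in $[-\eta_0,\eta_0]$, and initializations $\theta_b$ for $b\in\{0,1\}^D$, such that
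$$\|\theta_b\|^2\le2\alpha^2,\qquad \bar F_{\theta_b}(T_n)=0\ \text{ if }b_n=0,\qquad \bar F_{\theta_b}(T_n)\ge\frac{\alpha^2h}{100m}\ \text{ if }b_n=1. \tag{1}$$

**Lemma 1 (Switching Forces Many Tasks).** *There are $c,\varepsilon_0>0$, depending only on $m$ and $h$, such that if $D$ templates can be switched, then $N^*(\varepsilon)\ge cD$ for all $\varepsilon\le\varepsilon_0$. This holds even if the meta-learner is given the distribution of every training task.*

### 3.2 Task Complexity Theorem

**Theorem 1 (Task Complexity).** *Fix $\varepsilon\in(0,\varepsilon_0]$.*

*(a) If $\tau=1$, then $N^*(\varepsilon)=\Theta(d)$ for every width $U\ge1$.*

*(b) If $2\le\tau\le U/2$, then*
$$c\,dU\tau\log(U/\tau)\ \le\ N^*(\varepsilon)\ \le\ C\,dU\tau(\tau+\log U).$$
*In particular, $N^*(\varepsilon)=\Theta(dU\tau\log U)$ whenever $\tau\ge2$ and $U\ge2^\tau$.*

*Proof Sketch.* During the first step, whether a neuron is active depends only on its own weights. We can therefore subsample the neurons without changing the meta-output much, which removes the width from (a).

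From the second step on, a neuron's activity also depends on the residual of the whole net. The discontinuous derivative of the ReLU then acts as an exact comparator. We use half of the neurons to store $\Omega(dU)$ real numbers. A support input selects one of them and places it in a residual. Every two steps, a bank of comparators removes about $\log(U/\tau)$ leading bits from that residual. One further neuron amplifies the next bit to constant size, and Lemma 1 applies.

The full proofs are in Appendices C and D. ∎

The quadratic term in (b) comes from adapting both layers at once. It disappears when the output weights are meta-learned but not adapted, as in BOIL (Oh et al., 2021).

**Corollary 1 (Frozen Output Weights).** *If the inner loop updates only the hidden layer, then $N^*(\varepsilon)=\Theta(dU\tau\log U)$ for fixed $\varepsilon\le\varepsilon_0$ and all $2\le\tau\le\sqrt U$.*

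**Remarks.** Without adaptation, the unit-norm class needs $O(1)$ tasks at fixed accuracy (Golowich et al., 2018). Thus the first step makes the dimension matter, and the second makes the width matter. At unbounded width, the one-step class is learnable and the two-step class is not. Also, the bounds in (b) grow with $\tau$ although $h$ is fixed, so the horizon alone does not determine the task complexity.

## 4 Pseudo-Dimension of Gradient-Based Meta-Learning with Deep Nets

We now remove the norm constraint and allow any $m\ge1$ and $\lambda>0$.

**Theorem 2 (Pseudo-Dimension).** *There are absolute constants $c,C>0$ such that, for $L\ge12$, $U\ge200$, $d\ge8$ and $1\le\tau\le U$,*
$$c\,WL\tau\log U\ \le\ \operatorname{Pdim}\{F_\theta:\theta\in\mathbb R^W\}\ \le\ C\,WL\tau\big(\log(mU)+\tau\log L\big).$$
*In particular, the pseudo-dimension is $\Theta(WL\tau\log U)$ when $U\ge\max\{m,L^\tau\}$.*

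*Proof Sketch.* The lower layers store $\Omega(W)$ numbers. The upper layers compute the distance to the nearest integer. One gradient step on the square of this distance multiplies the selected number by $-B$ modulo one, where $B=U^{\Omega(L)}$. Each step therefore exposes $\Omega(L\log U)$ new bits. See Appendix E. ∎

**Remarks.** A forward pass alone has pseudo-dimension of order $WL$, up to a logarithm (Bartlett et al., 2019). Every inner step adds this much again, although it adds no parameters.

## 5 Conclusion

For over-parameterized two-layer ReLU nets, we determined how the task complexity of GBML depends on the dimension, the width and the number of inner steps. For wide deep nets, we determined the pseudo-dimension of the adapted predictor.

Some limits remain. When all layers adapt and the width is not exponential in $\tau$, our lower bounds are linear in $\tau$ and our upper bounds are quadratic. The constants in Lemma 1 decay exponentially in $m$. Finally, the lower bounds concern worst-case environments and real-valued weights. Some precision is unavoidable, since $k$-bit initializations can be learned from $O(kW)$ tasks.

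---

## Appendix A: Neural Network Setup

Write $\sigma(u)=\max(u,0)$ and $\sigma'(u)=\mathbf 1[u>0]$. Gradients are computed by backpropagation. A neuron is *active* on an input if its pre-activation is positive. Step $t$ maps the parameters at time $t$ to those at time $t+1$.

For $L=1$ we have $f_\theta(x)=\sum_ja_j\sigma(\langle w_j,x\rangle)$, so $|f_\theta(x)|\le\|\theta\|^2/2$. Put $\kappa=\lambda/m$ and $r_i=y_i-f_\theta(x_i)$. One step is
$$(a_j,w_j)\mapsto\big(a_j+\langle w_j,\zeta_j\rangle,\ w_j+a_j\zeta_j\big),\qquad \zeta_j=\kappa\sum_ir_i\,\sigma'(\langle w_j,x_i\rangle)\,x_i. \tag{2}$$
In particular, neuron $j$ moves by at most $\|\zeta_j\|\,\|(a_j,w_j)\|$.

**Lemma 2 (Stability).** *Let $h\le1$, $\alpha\le1/30$ and $\|\theta\|^2\le2\alpha^2$. On every support set and at all times $t\le\tau$, each neuron has at most $e^2$ times its initial norm, and $|f_{\theta_t}|\le55\alpha^2$ on the unit ball.*

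*Proof.* While $|r_i|\le2$, each norm grows by a factor of at most $1+2\lambda$ per step. This gives $|f_{\theta_t}|\le e^4\alpha^2\le55\alpha^2<1$, which keeps $|r_i|\le2$. Induction finishes the proof. ∎

## Appendix B: Related Works

### B.1 Related Works on Supervised Learning

Our counting argument follows Goldberg and Jerrum (1995) and Bartlett et al. (1998, 2019), and we claim no novelty for it. Lower bounds by bit extraction appear in the latter two papers and, for recurrent nets, in Koiran and Sontag (1998). In those works the extraction is built into the architecture, whereas here it must be carried out by training.

We also use Maurey's sampling argument (Pisier, 1981), the composition of triangle waves (Telgarsky, 2016), and the theorem of Csikós et al. (2019) on unions of halfspaces.

### B.2 Related Works on Meta-Learning Theory

The closest result on width-independent generalization is that of Wang et al. (2020). Their comparator is a linearization around a random initialization, so Theorem 1 does not conflict with it. Other bounds treat strongly convex losses (Fallah et al., 2021), linear regression (Huang et al., 2022), or the information retained by the meta-learner (Chen et al., 2021). Aliakbarpour et al. (2024) study distribution-free task complexity for shared representations.

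Gupta and Roughgarden (2017) and Sharma (2025) give upper bounds for tuning gradient descent, the latter including its initialization. Our new contributions are the matching lower bounds and the separation between one and two steps.

The idea that an initialization can program gradient descent appears in Finn and Levine (2018), Abbe and Sandon (2020) and Welper (2020). Those papers study expressive power using deep or specially designed nets.

## Appendix C: Proofs of the Upper Bounds

We use two standard facts from Anthony and Bartlett (1999, Theorems 8.3 and 19.1).

- **(F1)** For $p\ge W$ polynomials $P_i$ of degree at most $\Delta$ in $W$ real variables, the vector $(\mathbf 1[P_i>0])_i$ takes at most $2(2ep\Delta/W)^W$ values.
- **(F2)** For a class of $[-1,1]$-valued functions and labels in $[-1,1]$, approximate empirical minimization of the square loss has expected excess risk at most $\varepsilon$ given $C_\varepsilon(1+\operatorname{fat}_{c\varepsilon})$ samples. Here $c>0$ is absolute.

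Clipping does not increase $\operatorname{fat}_\gamma$, and $\operatorname{fat}_\gamma\le\operatorname{Pdim}$.

### C.1 Helper Lemma

**Lemma 3 (Counting).** *Let $\tau\ge1$. If $(\mathbf 1[F_\theta(x_n,S_n)>t_n])_{n\le N}$ takes at least $2^{N/8}$ values as $\theta$ ranges over $\mathbb R^W$, then*
$$N=O\big(WL\tau(\log(mU)+\tau\log(L+1))\big).$$

*Proof.* Assume $N\ge W$. Reveal the activation indicators in the order in which they are computed. There are $\tau L$ stages for the support sets, $L$ for the queries, and one for the final comparisons. Let $K=(\tau+1)L+1$ be their number.

Consider a set of initializations on which all earlier indicators are constant. On this set, each completed step is a polynomial map of degree at most $2L+1$. The next stage therefore tests at most $NmU$ polynomials in $\theta$, of degree at most $\Delta=(L+1)(2L+1)^\tau$. Applying (F1) at every stage gives
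$$2^{N/8}\le(4eNmU\Delta/W)^{WK}.$$
Hence $N=O(WK\log(KmU\Delta))$. Now use $K\le3L\tau$ and $K\le\Delta$. ∎

This proves the upper bound in Theorem 2. With (F2), it also proves the upper bound in Theorem 1(b).

If $L=1$ and the $a_j$ are frozen, then by (2) each step raises the degree of $w_j$ by at most two. We may then take $\Delta=2\tau+2$, which gives the upper bound in Corollary 1.

### C.2 Proof of the Upper Bound in Theorem 1(a)

Fix $(x,S)$. Let $\Psi(\theta,r)$ be the output at $x$ after one step (2) performed with a prescribed residual vector $r$. Then $F_\theta=\Psi(\theta,r(\theta))$, and $|r_i(\theta)|\le3/2$ when $\|\theta\|\le1$.

The term of $\Psi$ belonging to the neuron $\theta^j=(a_j,w_j)$ is positively homogeneous of degree two in $\theta^j$. For $r\in[-\frac32,\frac32]^m$, it is at most $7\|\theta^j\|^2$ in absolute value. It is also $5\|\theta^j\|^2$-Lipschitz in $r$ for the norm $\frac1m\|\cdot\|_1$.

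For $0<\|\theta\|\le1$, sample $k$ neurons independently with probabilities $p_j=\|\theta^j\|^2/\|\theta\|^2$, and divide each by $\sqrt{kp_j}$. The resulting net $\tilde\theta$ has norm $\|\theta\|$. Both $\Psi(\tilde\theta,r(\theta))$ and $f_{\tilde\theta}(x_i)$ are averages of $k$ bounded i.i.d. terms, with means $F_\theta(x,S)$ and $f_\theta(x_i)$ respectively. Together with the Lipschitz bound, this gives
$$\mathbb E\,|F_{\tilde\theta}(x,S)-F_\theta(x,S)|\le C/\sqrt k$$
for an absolute constant $C$. For $\theta=0$, take $\tilde\theta=0$.

Suppose that $N$ inputs are $\gamma$-shattered by the unit ball, and set $k=\lceil(4C/\gamma)^2\rceil$. By Markov's inequality, every pattern is within Hamming distance $N/4$ of a pattern of some width-$k$ net. By Hoeffding's inequality, a Hamming ball of this radius contains at most $2^Ne^{-N/8}$ points. Width-$k$ nets therefore realize at least $e^{N/8}$ patterns.

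Lemma 3 gives $N=O(kd\log(2mk))$, which does not depend on $U$. Now apply (F2). ∎

## Appendix D: Proofs of the Lower Bounds for Two-Layer Nets

### D.1 Proof of Lemma 1

**Step I. Randomize the templates.** Number the slots of $T_n$ by $[m]$, with $x_n^*$ in slot $m$. For nonempty $J\subseteq[m]$, let $Q_{n,J}$ draw a uniform slot from $J$, giving slot $m$ a fair $\pm1$ label. Put
$$\Phi_b(n,J)=\mathbb E_{S\sim Q_{n,J}^m}F_{\theta_b}(x_n^*,S).$$
Inclusion–exclusion keeps only the sequences that use every slot, so
$$m!\,\bar F_{\theta_b}(T_n)=\sum_J(-1)^{m-|J|}|J|^m\,\Phi_b(n,J). \tag{3}$$

Let $s_n$ be independent fair signs. Choosing $b_n=\mathbf 1[s_n=1]$ in (1) gives
$$\mathbb E\max_b\sum_ns_n\bar F_{\theta_b}(T_n)\ge\frac{D\alpha^2h}{200m}.$$
By (3), subadditivity of the maximum and symmetry of the signs, some single $J$ satisfies the same bound with $\Phi_b(n,J)$ in place of $\bar F_{\theta_b}(T_n)$, up to a factor depending on $m$. Adding independent mean-zero terms for the other sets $J$ cannot decrease an expected maximum. Thus, with $M=D(2^m-1)$ independent fair signs $s_{n,J}$,
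$$\mathbb E\max_b\frac1M\sum_{n,J}s_{n,J}\Phi_b(n,J)\ge c_1\alpha^2,\qquad c_1=c_1(m,h)\in(0,1]. \tag{4}$$

**Step II. Define the environment.** Set
$$q=\frac{c_1}{220m},\qquad c_2=\frac{c_1^2}{110^2},\qquad p=\frac{c_2}{4m},\qquad \alpha^2=\frac{c_1qp}{2\cdot55^2}.$$
The environment is uniform over the pairs $(n,J)$. An example of task $(n,J)$ is:

- a draw from $Q_{n,J}$, with probability $1-q$;
- $x_n^*$ with a fair $\pm1$ label, with probability $q(1-p)$;
- the *revealing* example $(x_n^*,s_{n,J})$, with probability $qp$.

For every $[-1,1]$-valued predictor $g$, up to an additive error of $2\eta_0$,
$$\mathcal R(g)-\mathbb Ey^2=\mathbb E\,g(x,S)^2-2qp\,\mathbb E\big[s_{n,J}\,g(x_n^*,S)\big]. \tag{5}$$

**Step III. Bound the best initialization.** By Lemma 2, $|F_{\theta_b}|\le55\alpha^2$. A support set can be coupled to a draw from $Q_{n,J}^m$ with failure probability at most $mq$. The mean of $F_{\theta_b}(x_n^*,S)$ is therefore within $110mq\alpha^2=c_1\alpha^2/2$ of $\Phi_b(n,J)$.

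By (4), the right side of (5), minimized over $b$ and averaged over the signs, is at most
$$55^2\alpha^4-c_1qp\alpha^2=-c_2q^2p^2 .$$

**Step IV. Bound every meta-learner.** Give the meta-learner the indices and signs of its $N$ training tasks. Let $\hat s$ be the conditional mean of the test task's sign given this information, the test index, the support set $S$, and which of its draws were revealing.

Then $\hat s=0$ unless the test task occurred in training or some draw was revealing. Hence $\mathbb E\hat s^2\le N/M+mqp$. Writing $g^*=\hat g(x_n^*,S)$, the right side of (5) has expectation at least
$$q\,\mathbb E\big[(g^*)^2-2p\hat sg^*\big]\ge-qp^2(N/M+mqp).$$
If $N\le c_2qM/4$, this is at least $-c_2q^2p^2/2$.

Set $\varepsilon_0=c_2q^2p^2/4$ and $\eta_0=\varepsilon_0/8$. The excess risk averaged over the signs is at least $2\varepsilon_0-4\eta_0>\varepsilon_0$. So it exceeds $\varepsilon_0$ for some choice of signs. ∎

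### D.2 Helper Lemmas

Let $\Gamma$ be the symmetric $6\times6$ matrix with diagonal entries $4$, with
$$\Gamma_{12}=\Gamma_{13}=\Gamma_{24}=\Gamma_{34}=\Gamma_{25}=1,\qquad\Gamma_{56}=-1,$$
and with all other entries above the diagonal equal to zero. It is strictly diagonally dominant. Hence there are linearly independent $\bar x_1,\dots,\bar x_6\in\mathbb R^d$ with Gram matrix $\Gamma/8$. A weight vector in their span can be given any six pre-activations on these points.

A *standard template* has the following form:

- Its inputs are $x_5$, $x^*=x_6$, possibly $x_1,\dots,x_4$, and padding examples $(0,0)$.
- The label of $x_5$ is $0$.
- We have $x_i=\bar x_i$, except that an *address* $\xi$ is added to one of $x_1,x_5$. The address is orthogonal to all $\bar x_i$ and satisfies $\|\xi\|^2\le1/2$.

Below, asymptotic notation in $\eta$ refers to $\eta\to0$ with all other quantities fixed. There are finitely many runs, each with finitely many steps, so all estimates are uniform over them.

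**Lemma 4 (Amplifier).** *Let $t_0+1\le\tau/2$. Suppose that, for every small $\eta$, there are $D$ standard templates with labels $O(\eta)$, and for each $b\in\{0,1\}^D$ a "detector" net of width at most $U-1$ and norm $O(\eta)$. Suppose that the run of this detector on $S(T_n,\pm1)$ satisfies:*

- *if $b_n=0$, no neuron is ever active on $x_5$ or $x_6$;*
- *if $b_n=1$, no neuron is active on $x_5$ or $x_6$ before time $t_0$, and the output on $x_5$ is positive at time $t_0$.*

*Then $D$ templates can be switched.*

*Proof.* Add one neuron with $a=\alpha$ and $w\in\operatorname{span}(\bar x_i)$. Give it pre-activations $u_5=\delta$ and $u_i=-\delta$ for $i\ne5$. We choose $\eta$ small and then $\delta$ small, so that the norm and label conditions for (1) hold.

By Lemma 2, the mean absolute residual is at most $1/m+O(\eta)+55\alpha^2\le1/4$. By (2), the new neuron moves in total by at most $e^{1/4}-1$ times its initial norm. Hence $\alpha/2\le a\le2\alpha$ throughout.

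*Waiting.* Suppose the new neuron is active only on $x_5$ and the detector is inactive on $x_5$ and $x_6$. Then the two do not interact. The vector $w$ moves along $-x_5$, so $u_1,\dots,u_4$ do not increase. The value $u_5$ is multiplied by $1-\kappa a^2\|x_5\|^2\in(0,1)$. The quantity $u_6+u_5/(8\|x_5\|^2)$ is conserved and negative, so $u_6<0$. This state therefore persists. If $b_n=0$, the final output on $x_6$ is exactly zero.

*Triggering.* If $b_n=1$, the detector outputs some $\beta>0$ on $x_5$ at time $t_0$, and $\beta$ does not depend on $\delta$. For small $\delta$, after step $t_0$,
$$u_5\le\delta-\kappa a\beta/2<0,\qquad u_6\ge-\delta+\kappa a\beta/8>0 .$$
The new neuron is now active only on $x_6$.

*Growing.* If the label of $x_6$ is $+1$, then $r_6\ge1/2$. From now on $w$ moves along $x_6$, which raises no other pre-activation. Each step raises $u_6$ by at least $\kappa\alpha/8$. At least $\tau/2$ steps remain, so the final output of the neuron is at least $\alpha^2h/(32m)$. If the label is $-1$, its output is still nonnegative, because $a>0$.

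By Lemma 2, the detector contributes $O(\eta^2)$ in both cases. Averaging over the two labels proves (1). ∎

**Lemma 5 (Memory).** *For $d'\ge3$ and $k\ge1$, there are $k(d'-2)$ vectors $\xi_n\in\mathbb R^{d'}$ of squared norm $1/2$ with the following property. For any numbers $z_n\in[0,1]$, there are $w_1,\dots,w_k$ such that $\sum_j\sigma(\langle w_j,\rho\xi_n\rangle)=\rho z_n$ for all $n$ and all $\rho>0$.*

*Proof.* Take distinct unit vectors $p_1,\dots,p_k\in\mathbb R^2$, and let $e_l$ be the standard basis of $\mathbb R^{d'-2}$. Put
$$\xi_{jl}=\tfrac12(p_j,e_l),\qquad w_j=2\big(Kp_j,\ (z_{jl}-K)_l\big).$$
Then $\langle w_j,\xi_{j'l}\rangle=K(\langle p_j,p_{j'}\rangle-1)+z_{jl}$. This equals $z_{jl}$ when $j'=j$, and is negative otherwise if $K$ is large. Homogeneity handles $\rho$. ∎

### D.3 Proof of the Lower Bounds in Theorem 1

By Lemma 1, it suffices to switch enough templates.

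**Case $\tau=1$.** For $n\in[d]$, let $T_n$ consist of $x^*=e_n$ and padding. Use one nonzero neuron, with $a=\alpha$ and $w=\delta(2b_n-1)_{n\le d}$. If $b_n=0$, it is inactive and the output is zero. If $b_n=1$, then by (2) we have $\bar F_{\theta_b}(T_n)\to\alpha^2h/(2m)$ as $\delta\to0$. So $d$ templates can be switched.

**Case $2\le\tau<10$.** Csikós et al. (2019) show that, for $d'\ge4$, unions of $k$ halfspaces in $\mathbb R^{d'}$ have VC dimension $\Omega(d'k\log k)$. Apply this with $k=U-1$ and $d'=d-7$. Append a constant coordinate to the shattered points, rescale them, and use them as addresses on $x_5$. The templates contain only $x_5$, $x_6$ and padding.

For each $b$, take halfspaces whose union realizes $b$, with no shattered point on a boundary. Give each halfspace a neuron with output weight one. Add to its weights a vector in $\operatorname{span}(\bar x_i)$ with pre-activation $0$ on $\bar x_5$ and $-1$ on $\bar x_6$. Finally, multiply all weights by $\eta$.

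If $b_n=0$, every neuron is inactive and stays fixed. If $b_n=1$, the initial output on $x_5$ is positive. Lemma 4 with $t_0=0$ switches $\Omega(dU\log U)$ templates.

**Case $\tau\ge10$.** Set
$$R=\lfloor\tau/10\rfloor,\qquad B=2^{\lfloor\log(U/\tau)\rfloor},\qquad H=R\log B+1,\qquad\mu=\kappa/8 .$$

**Step I. Templates and memory.** Apply Lemma 5 with $k=\lfloor U/2\rfloor$ and $d'=d-6$, in the orthogonal complement of the $\bar x_i$. Templates are indexed by an address $\xi_n$ and a shift $\nu\in\{0,\dots,H-1\}$. They have $x_1=\bar x_1+2^{-\nu}\xi_n$ and the following labels.

| Input | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
|---|---|---|---|---|---|
| Role | data | fire | clock | stop | signal |
| Label | $0$ | $\eta$ | $\eta^2$ | $-5\eta$ | $0$ |

Given $b$, define $z_n\in(0,1)$ in binary. Its digit number $H-\nu$ is $b_{n,\nu}$, its digit number $H+1$ is one, and all later digits are zero. On template $(n,\nu)$, write $z=2^{-\nu}z_n$. Then digit number $H$ of $z$ is $b_{n,\nu}$, and $z$ is not a multiple of $2^{-H}$.

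Take the vectors $w_j$ of Lemma 5 for these $z_n$. Add to each a vector in $\operatorname{span}(\bar x_i)$ with pre-activations $(0,-1,\dots,-1)$. Multiply the result by $\mu\eta^{3/2}$, and use output weights $-\eta^{3/2}$. These *memory neurons* together output $-\mu\eta^3z$ on $x_1$, and are strictly inactive on $x_2,\dots,x_6$.

**Step II. Comparators.** Each round $l=1,\dots,R$ has $B-1$ *comparators*, with thresholds $\vartheta=jB^{-l}$ for $j=1,\dots,B-1$. Round $R+1$ has a single comparator, with $\vartheta=2^{-H}$. There are at most $RB\le U/10$ comparators, so the detector has width at most $U-1$.

A comparator of round $l$ has start time $t_l=2(l-1)$ and initial output weight $a^0=\eta B^{-l/2}$. Write $v_i=\langle w,x_i\rangle/(\mu a^0)$ for its normalized pre-activations. Choose its initial $w\in\operatorname{span}(\bar x_i)$ so that
$$v=\Big((\tfrac12-t_l)\eta^2,\ \ -\mu\eta^3\vartheta,\ \ \eta^2,\ \ -(\tfrac12+t_l)\eta^2,\ \ -\psi\eta,\ \ -\eta\Big).$$
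Here $\psi=1/2$ for the last comparator and $\psi=2$ for all others. These weights do not depend on the template, and the detector has norm $O(\eta)$. By (2), a step acts as
$$v_i\mapsto v_i+\frac a{a^0}\sum_j\Gamma_{ij}\,r_j\,\mathbf 1[v_j>0], \tag{6}$$
except that the address replaces $\Gamma_{11}$ by a number in $[4,8]$.

**Step III. The trajectory.** We follow the run until some neuron is active on $x_5$, or until time $\tau$. By induction on time we establish
$$r_1=O(\eta^3),\qquad r_i=(1+o(1))y_i\ \ (i=2,3,4),\qquad a/a^0=1+o(1), \tag{7}$$
together with the following four phases for each comparator. Assuming (7) for all earlier steps, the phases follow from (6).

1. *Before time $t_l$*, the comparator is active only on $x_3$. Each step adds $(1+o(1))\eta^2$ to $v_1$ and $v_4$, and increases $v_3$. The values $v_2,v_5,v_6$ do not change at all.

2. *At time $t_l$*, it is active exactly on $x_1$ and $x_3$. This step sets
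$$v_2=(1+o(1))\,r_1-\mu\eta^3\vartheta. \tag{8}$$
Let $\chi=\mathbf 1[v_2>0]$, and say that the comparator *fires* if $\chi=1$.

3. *At time $t_l+1$*, it is active on $x_1,x_3,x_4$, and also on $x_2$ if it fires. After this step,
$$v/\eta=\big(\chi,\ \ 4\chi-5,\ \ -5,\ \ \chi-20,\ \ \chi-\psi,\ \ -1\big)+o(1). \tag{9}$$

4. *Afterwards*, unless it is the last comparator and has fired, it can be active only on $x_1$. Each step changes $v$ by $O(\eta^3)$, so (9) persists.

To close the induction, note that $v=O(\eta)$ in every phase. Hence comparator outputs are $O(\eta^3)$, and by (2) each step changes $a/a^0$ by $O(\eta^2)$. A memory neuron sees only the residual $r_1$, so its relative change is $O(\eta^3)$. It stays inactive on $x_2,\dots,x_6$, and the total memory output on $x_1$ stays $-\mu\eta^3(z+o(1))$. This gives (7) at the next time.

**Step IV. Reading the bit.** Before time $t_l+2$, a comparator of round $l$ outputs $O(\eta^4)$ on $x_1$. From then on, by (9), it outputs $\mu\eta^3(\chi B^{-l}+o(1))$. We claim that at time $t_l$,
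$$r_1=\mu\eta^3\big((z\bmod B^{-(l-1)})+o(1)\big).$$

This holds for $l=1$. Suppose it holds for $l$. By (8), a comparator of round $l$ fires exactly when $z\bmod B^{-(l-1)}>\vartheta$. There are no ties, because $z$ is not a multiple of $2^{-H}$. For $l\le R$, the number of comparators that fire is therefore the $l$-th base-$B$ digit of $z$. Their outputs remove this digit at time $t_l+2=t_{l+1}$, which proves the claim.

The last comparator thus fires exactly when $z\bmod2^{-(H-1)}>2^{-H}$, that is, when $b_{n,\nu}=1$. If it fires, then by (9) it becomes the only neuron active on $x_5$ at time $t_0=2R+2$, and its output there is positive. Otherwise no neuron is ever active on $x_5$ or $x_6$.

Since $t_0+1\le5R\le\tau/2$, Lemma 4 switches
$$\lfloor U/2\rfloor\,(d-6-2)\,H=\Omega\big(dU\tau\log(U/\tau)\big)$$
templates. ∎

These proofs use only upper bounds on the movement of the output weights. They remain valid when those weights are frozen, which gives the lower bound in Corollary 1.

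## Appendix E: Proof of the Lower Bound in Theorem 2

Let $k$ be the largest power of two not exceeding $U/10$, so that $k\ge16$ and $U<20k$. Put $\ell=\lfloor L/3\rfloor\ge4$ and $B=k^{\ell-3}$. Each input consists of an address, a constant coordinate, and a padding coordinate that makes $\|x\|=1$. The query is $x$, and the support set is $m$ copies of $(x,0)$.

**Step I. Store $\Omega(W)$ numbers in $(0,1)$.** Lemma 5 stores $k(d-4)$ numbers in the first layer.

Alternatively, use addresses proportional to $(i,j,p,1)$ with $i,j\in[k]$ and $p\in[\ell]$. The last coordinate supplies biases. Two layers compute the indicators of $i$ and $j$, using
$$\mathbf 1[i=i']=\sigma(i-i'+1)-2\sigma(i-i')+\sigma(i-i'-1).$$
For each $p'\in[\ell]$, layer $p'+2$ contains the $k$ units
$$\sigma\Big(\sum_{i'}z_{i'j'p'}\mathbf 1[i=i']+\mathbf 1[j=j']-1-|p-p'|\Big),\qquad j'\in[k].$$
Such a unit equals $z_{ijp}$ if $(j',p')=(j,p)$, and zero otherwise. Each layer also carries the indicators, $p$, the bias, a running sum, and two units for the next absolute value. This stores $k^2\ell$ numbers in $\ell+2$ layers of width at most $3k+5$.

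The larger of the two memories holds $\Omega(W)$ numbers $z_n$. Both memories are homogeneous in the address, so multiplying an address by $2^{-\nu}$ gives the output $z=2^{-\nu}z_n$.

**Step II. Fold.** Add two first-layer units that read the constant coordinate, and carry their values upward. One supplies biases. The other, the *state* $\omega$, initially equals $k^\ell/2$. Put $v=z+\omega$.

On $[0,k^\ell]$, compute successively $\operatorname{dist}(v,k^{\ell-j}\mathbb Z)$ for $j=1,\dots,\ell$. Each is a piecewise linear function of the preceding value, with at most $2k$ pieces and rational breakpoints. Each therefore takes one layer. We have used $2\ell+2\le L$ layers, and any remaining layers copy the result. Set all unused weights to zero, and let the output be
$$f=\Lambda\operatorname{dist}(v,\mathbb Z),\qquad\lambda\Lambda^2=B+1 .$$

**Step III. Train only the state.** Suppose for now that only the incoming weights of the state unit are updated, and that $z$ is irrational. Let $\lfloor v\rceil$ be the integer nearest to $v$. One step gives
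$$v\mapsto v-(B+1)(v-\lfloor v\rceil)\equiv-Bv\pmod1 .$$
The total movement is at most $\tau B<k^\ell/2-1$. Hence $\omega$ stays positive, and $v$ stays irrational and inside $(0,k^\ell)$. The final output is $\Lambda\operatorname{dist}(B^\tau2^{-\nu}z_n,\mathbb Z)$.

As $\nu$ ranges over $1,\dots,\tau\log B$, these outputs are $\Lambda\operatorname{dist}(2^jz_n,\mathbb Z)$ for $0\le j<\tau\log B$. Such an output exceeds $\Lambda/4$ exactly when binary digits $j+1$ and $j+2$ of $z_n$ differ. Irrational choices of $z_n$ thus realize every pattern, with strict inequalities, on
$$\Omega(W)\cdot\tau\log B=\Omega(WL\tau\log U)$$
inputs.

**Step IV. Train all weights.** Multiply the incoming weights of the state unit by $\eta^2$. Multiply both the incoming and the outgoing weights of every other first-layer unit by $\eta$. For all parameter values, this multiplies the output by $\eta^2$ and the loss by $\eta^4$.

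In the unscaled coordinates, gradient descent now has step size $\lambda$ on the incoming weights of the state unit. On every other weight it has step size $\lambda\eta^2$ or $\lambda\eta^4$. We show by induction on time that this run converges to the run of Step III as $\eta\to0$.

Gradients are bounded on bounded sets, so the other weights move by $o(1)$. The output $f$ is continuous in the weights. The derivative $\partial f/\partial\omega$ is a sum over paths from the state unit to the output. A path containing an initially zero weight contributes $o(1)$. Every other path passes only through copying and folding units. Their pre-activations in Step III are nonzero, since $\omega>0$ and $v$ is irrational, so their activation indicators agree for small $\eta$. The update of the state therefore converges, which completes the induction.

There are finitely many inputs and patterns. For small enough $\eta$, the thresholds $\eta^2\Lambda/4$ therefore witness shattering under gradient descent on all weights. ∎
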